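\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pj}{\mathsf{P}}

\begin{document}

\title{The Critical Access Probability for Event-based Scheduling of Raw Measurements over a Bernoulli Cognitive Radio Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang et al. studied remote state estimation in a cognitive radio sensor network, where a sensor may send or withhold its current raw measurement whenever the primary user leaves the channel idle. Their schedulers are never more accurate than transmitting in every idle slot. We determine how far this limit can be passed as regards stability. The plant is linear, Gaussian, unstable, detectable and stabilizable, and the channel state is i.i.d. and observed at both ends. We give an explicit number $\lambda^*$ such that some causal scheduler keeps the mean error covariance bounded if and only if the access probability exceeds $\lambda^*$. Above $\lambda^*$, an arbitrarily small communication rate suffices. The scheduler needs memory and computation at the sensor, and it uses silence to describe the measurements that the primary user blocked. The number $\lambda^*$ is strictly below the critical value of Kalman filtering with intermittent observations whenever that value exceeds $1-\rho^{-2}$, where $\rho$ is the spectral radius. This can happen only if the ratio of two distinct eigenvalues is a root of unity. We also identify a worst plant of each order $n$ and spectral radius, and show that $\lambda^*\le(2+\sqrt{n/\ln 4})\ln\rho$. For every $\delta>0$ there is a plant for which full transmission needs an access probability above $1-\delta$, while $\lambda^*<\delta$.
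\end{abstract}

\begin{IEEEkeywords}
Event-based schedule; Cognitive radio sensor network; Critical probability; Eigenvalue cycle; Data-rate theorem.
\end{IEEEkeywords}

\section{Introduction}
In a cognitive radio sensor network (CRSN), a sensor is a secondary user of a licensed channel. It may transmit only in the slots that the primary user (PU) leaves idle. If the sensor monitors an unstable plant, the first design question is how often the channel must be idle for the plant to be tracked at all.

Huang et al.~\cite{huang} formulated event-based remote estimation in this setting. Each slot is idle with probability $\lambda$, and a packet carries the current raw measurement. The estimator recognizes the PU's traffic, so it can tell a busy slot from a slot in which the sensor chose to be silent. Building on the stochastic triggers of Han et al.~\cite{han}, they used this hidden information in an open-loop and a closed-loop scheduler. In both, silence recovers part of the accuracy lost by withholding a packet. Neither can be more accurate than \emph{full transmission}, the policy of sending in every idle slot.

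Full transmission leads to the Kalman filter with intermittent observations of Sinopoli et al.~\cite{sinopoli}, which has a critical probability $\lambda_c\ge\lambda_s\triangleq1-\rho(A)^{-2}$. Mo and Sinopoli~\cite{mo} showed that this inequality can be strict. Park and Sahai~\cite{park} found $\lambda_c$ in general and traced the gap to eigenvalue cycles, that is, to eigenvalues whose ratios are roots of unity. Marelli et al.~\cite{marelli} treated random measurement equations, including schedules that are independent of the measured values. The gap can be removed by sending a local estimate in place of the measurement~\cite{xu}, or by sampling an underlying continuous-time plant nonuniformly~\cite{park}. The model of~\cite{huang} fixes both the packet content and the sampling times.

A second line of work concerns purely digital links. Nair and Evans~\cite{nair} proved a mean-square data-rate theorem with unbounded noise, and Minero et al.~\cite{minero} extended it to random rates. Kofman and Braslavsky~\cite{kofman}, Pearson et al.~\cite{pearson} and Khojasteh et al.~\cite{khojasteh} showed that event times and silence can serve as symbols on such links.

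In a CRSN these two mechanisms compete for the same slots. An idle slot can deliver a real-valued measurement, but only of the directions that the plant happens to show at that time. It can also deliver one bit about any direction, but the bit zero is sent by discarding the measurement. Moreover, the sensor does not know in advance which directions the PU will block. To the best of our knowledge, the stability limit of this combination has not been determined. Our contributions, all under the assumptions of Section~\ref{s:model}, are as follows.
\begin{enumerate}
\item \textbf{Lower Bound for All Schedulers.} We define an explicit threshold $\lambda^*$. For $\lambda\le\lambda^*$, the mean error covariance is unbounded under every causal scheduler (\textbf{Theorem~\ref{t:lower}}).
\item \textbf{Matching Scheduler.} For $\lambda>\lambda^*$, a sensor with memory and computation keeps it bounded at an arbitrarily small communication rate (\textbf{Theorem~\ref{t:upper}}). We have $\lambda^*<\lambda_c$ for every plant with $\lambda_c>\lambda_s$ (\textbf{Corollary~\ref{c:order}}).
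\item \textbf{Size of the Improvement.} We find the largest value of $\lambda^*$ for a given order and spectral radius (\textbf{Theorem~\ref{t:worst}}). The difference $\lambda_c-\lambda^*$ can be arbitrarily close to one (\textbf{Corollary~\ref{c:gap}}). Near a purely unstable plant with $\lambda^*<\lambda\le\lambda_c$, full transmission loses an arbitrarily large factor in accuracy on open sets of plants (\textbf{Theorem~\ref{t:robust}}).
\end{enumerate}

Section~\ref{s:model} describes the model. Section~\ref{s:lower} gives the threshold and the lower bound, and Section~\ref{s:upper} constructs the scheduler. Section~\ref{s:ex} contains the examples, and Section~\ref{s:end} concludes. The longer proofs are in the Appendix.

\textit{Notations:} We write $|x|$ for the Euclidean norm, and $\|X\|$ and $\rho(X)$ for the spectral norm and the spectral radius. For a subspace $V$, $\Pj_V$ is the orthogonal projection onto $V$ and $X|_V$ is the restriction of $X$ to $V$. The sequence $y_0,\ldots,y_k$ is written $\{y_t\}_0^k$. For an event $\mathcal E$, $\E[X;\mathcal E]$ is the expectation of $X$ times the indicator of $\mathcal E$. Arithmetic progressions have a positive common difference.

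\section{Problem Formulation}\label{s:model}
\subsection{System Structure}
We use the model of~\cite{huang}. The plant is
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\R^n$ and $y_k\in\R^m$. The vectors $x_0$, $w_k$ and $v_k$ are mutually independent, zero-mean and Gaussian, with covariances $\Pi_0\ge0$, $Q\ge0$ and $R>0$. The pair $(A,\sqrt Q)$ is stabilizable and $(A,C)$ is detectable. We consider unstable plants, so $\rho\triangleq\rho(A)>1$.

Slot $k$ is idle if $\eta_k=1$ and busy if $\eta_k=0$. The $\eta_k$ are i.i.d. and independent of the plant, with $\E[\eta_k]=\lambda\in(0,1)$. Put $q\triangleq1-\lambda$. In every slot the sensor observes $y_k$, and both ends observe $\eta_k$. A \emph{scheduler} is a sequence of measurable rules
\begin{equation}\label{e:sched}
\varepsilon_k=\eta_k\,\phi_k\big(\{y_t\}_0^k,\{\eta_t\}_0^k,\zeta\big)\in\{0,1\},
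\end{equation}
where the random seed $\zeta$ is independent of the plant and the channel. The measurement $y_k$ is delivered exactly when $\varepsilon_k=1$. The estimator therefore knows
\[
\mathcal I_k\triangleq\{\eta_t,\ \varepsilon_t,\ \varepsilon_ty_t\}_0^k .
\]
The sensor knows $\mathcal I_k$ too, so feedback from the estimator would not enlarge the class~\eqref{e:sched}.

We call a scheduler \emph{forgetful} if it depends on the measurements only through $\{\eta_ty_t\}_0^k$, so that it ignores those taken in busy slots. Full transmission and all offline schedules are forgetful. The two schedulers of~\cite{huang} stay silent in an idle slot with probability
\[
\exp\big(-\tfrac12y_k^\top Yy_k\big)\quad\text{or}\quad
\exp\big(-\tfrac12(y_k-\hat y_k^-)^\top Z(y_k-\hat y_k^-)\big),
\]
where $\hat y_k^-=\E[y_k|\mathcal I_{k-1}]$. By induction on $k$, they are forgetful for all weights $Y$ and $Z$.

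\subsection{Problem of Interest}
Let $\hat x_k^-$ and $P_k^-$ be the conditional mean and covariance of $x_k$ given $\mathcal I_{k-1}$. The mean squared error and the average communication rate are
\[
D_k\triangleq{\rm tr}\,\E[P_k^-]=\E|x_k-\hat x_k^-|^2,\qquad
\gamma\triangleq\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E[\varepsilon_k].
\]
A scheduler is \emph{stable} if $\sup_kD_k<\infty$. The design problem of~\cite{huang} is to minimize $\gamma$ subject to $\E[P_k^-]\le M$. Over the class~\eqref{e:sched}, it is feasible for some $M$ exactly when a stable scheduler exists.

\begin{problem}\label{p:main}
For which access probabilities $\lambda$ does a stable scheduler exist, and what communication rate does stability require?
\end{problem}

\section{Lower Bound on the Access Probability}\label{s:lower}
\subsection{The Threshold}
Let $\X\subseteq\R^n$ be the spectral subspace of $A$ for the eigenvalues of modulus at least one. Among the ratios of two eigenvalues of $A|_\X$, consider those that are roots of unity, and let $p\ge1$ be the least common multiple of their orders. Put $B\triangleq A^p|_\X$, which is invertible. The \emph{phase} of slot $k$ is $k\bmod p$.

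Let $\mathcal V$ be the set of nonzero $B$-invariant subspaces of $\X$. We say that slot $k$ \emph{sees} $V\in\mathcal V$ if $CA^kV\ne\{0\}$. Since $BV=V$, this depends only on the phase of $k$. We attach to $V$ its dimension, its growth rate and the fraction of slots that see it:
\[
d=\dim V,\qquad \mu=\big|\det(B|_V)\big|^{1/(pd)},\qquad
f=\frac1p\,\#\{0\le s<p:\ s\text{ sees }V\}.
\]
We have $1\le\mu\le\rho$, and $\mu=\rho$ for the spectral subspace of the eigenvalues of largest modulus. Detectability gives $f\ge1/p$. Define
\begin{equation}\label{e:Gamma}
\Gamma_V(\lambda)\triangleq\mu^2\,q^{f}\,\big(q+\lambda4^{-1/d}\big)^{1-f},\qquad
\Gamma(\lambda)\triangleq\max_{V\in\mathcal V}\Gamma_V(\lambda).
\end{equation}
The triple $(d,\mu,f)$ takes finitely many values. Hence $\Gamma$ is continuous and strictly decreasing on $[0,1]$, from $\Gamma(0)=\rho^2$ to $\Gamma(1)=0$. Define $\lambda^*\in(0,1)$ and two comparison values by
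\begin{equation}
\Gamma(\lambda^*)=1,\qquad
\lambda_c\triangleq1-\min_{V\in\mathcal V}\mu^{-2/f},\qquad
\lambda_s\triangleq1-\rho^{-2}.
\end{equation}

The factors in~\eqref{e:Gamma} describe a stretch of time in which the PU occupies every slot that sees $V$. The squared error in $V$ grows by $\mu^2$ per slot, and the stretch persists with probability $q^f$ per slot. Each of the other slots, if idle, conveys one bit, which is shared among $d$ dimensions.

The maximum in~\eqref{e:Gamma} reduces to a finite computation. For a set of phases $S\subseteq\{0,\ldots,p-1\}$, let
\[
U_S\triangleq\{u\in\X:\ CA^sB^ju=0\ \text{ for all }s\in S\text{ and }j\ge0\}.
\]
Then $BU_S=U_S$ and $U_\emptyset=\X$. By detectability, $U_S=\{0\}$ when $S$ contains all phases. Let $\beta_{S,1}\ge\beta_{S,2}\ge\cdots$ be the moduli of the eigenvalues of $B|_{U_S}$, with multiplicity.

\begin{lemma}\label{l:finite}
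For every $\lambda\in(0,1)$,
\begin{equation}\label{e:finite}
\Gamma(\lambda)^p=\max_{S}\ \max_{1\le d\le\dim U_S}\
(\beta_{S,1}\cdots\beta_{S,d})^{2/d}\,q^{p-|S|}\big(q+\lambda4^{-1/d}\big)^{|S|}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{a:finite}.
\end{proof}

\subsection{Divergence at and below the Threshold}
\begin{theorem}\label{t:lower}
There is a constant $c>0$, depending only on the plant and $\lambda$, such that every scheduler satisfies
\begin{equation}\label{e:lower}
D_{Tp}\ge c\sum_{i=0}^{T-n}\Gamma_V(\lambda)^{pi}
\qquad\text{for all }V\in\mathcal V\text{ and all integers }T\ge n.
\end{equation}
For a forgetful scheduler, \eqref{e:lower} holds with $\mu^2q^f$ in place of $\Gamma_V(\lambda)$. Consequently, no scheduler is stable if $\lambda\le\lambda^*$, and no forgetful scheduler is stable if $\lambda\le\lambda_c$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:lower}.
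\end{proof}

\begin{remark}
The number $\lambda_c$ is the critical value of Park and Sahai~\cite{park} in our notation, and the forgetful case is included only for comparison. The factor $q+\lambda4^{-1/d}=\E[4^{-\eta_k/d}]$ and the entropy bound behind it appear in the necessary condition of Minero et al.~\cite{minero} for digital links.
\end{remark}

\section{A Scheduler that Attains the Bound}\label{s:upper}
\begin{theorem}\label{t:upper}
If $\lambda>\lambda^*$, then for every $\gamma_0>0$ there is a deterministic stable scheduler with $\gamma\le\gamma_0$.
\end{theorem}
\begin{proof}
The scheduler is constructed below and analyzed in Appendix~\ref{a:upper}.
\end{proof}

Theorems~\ref{t:lower} and~\ref{t:upper} solve Problem~\ref{p:main}, including the case $\lambda=\lambda^*$. They also show that withholding packets enlarges the stability region whenever the bound $\lambda_s$ leaves room for it.

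\begin{corollary}\label{c:order}
We have $\lambda_s\le\lambda^*\le\lambda_c$. If $\lambda_c>\lambda_s$, then $\lambda^*<\lambda_c$. If $p=1$, the three values coincide.
\end{corollary}
\begin{proof}
The first claim follows from $\mu^2q\le\Gamma_V\le\mu^2q^f$. Suppose that $\lambda=\lambda_c>\lambda_s$. If $f<1$, then $\Gamma_V<\mu^2q^f\le1$. If $f=1$, then $\Gamma_V\le\rho^2q<1$. Hence $\Gamma(\lambda_c)<1$. Finally, $p=1$ forces $f=1$.
\end{proof}

The scheduler works in frames. Within a frame, it sends the measurements of a phase until that phase has revealed all that it can. From then on, it uses the slots of that phase to signal bits about the directions that are still hidden. We first describe one frame without noise.

\subsection{One Noise-free Frame}
The first lemma tells the sensor when a phase has nothing more to reveal. Passing to arithmetic progressions is a familiar device in the study of zeros of linear recurrences.

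\begin{lemma}\label{l:ap}
Let $u\in\X$ and let $s$ be a phase. If $CA^sB^ju=0$ for all $j$ in an $n$-term arithmetic progression of nonnegative integers, then $u\in U_{\{s\}}$.
\end{lemma}
\begin{proof}
Let the progression be $j_0+ig$, $0\le i<n$. By the Cayley--Hamilton theorem, $CA^s\psi(B^g)B^{j_0}u=0$ for every polynomial $\psi$. The eigenvalues of $B$ are nonzero, and by the choice of $p$ distinct ones have distinct $g$-th powers. Thus $z\mapsto z^g$ has a holomorphic inverse when restricted to a neighborhood of the spectrum of $B$. By the functional calculus, $B$ is a polynomial in $B^g$. It follows that $B^{j_0}u\in U_{\{s\}}=B^{j_0}U_{\{s\}}$, and $B$ is injective.
\end{proof}

The second lemma is the standard greedy allocation of bits. Its encoder need not know how many bits will be sent. Fix an integer $K\ge n$. For $U_S\ne\{0\}$, let $\sigma_{S,1}\ge\sigma_{S,2}\ge\cdots$ be the singular values of $B^K|_{U_S}$, and put
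\[
\theta_S(\ell)\triangleq2\sqrt n\max_{1\le d\le\dim U_S}\big(2^{-\ell}\sigma_{S,1}\cdots\sigma_{S,d}\big)^{1/d}.
\]

\begin{lemma}\label{l:bits}
Each $o\in U_S$ with $|o|\le1$ can be assigned an infinite bit string such that, for every $\ell\ge0$, the first $\ell$ bits determine a point $b\in U_S$ with $|B^Ko-b|\le\theta_S(\ell)$.
\end{lemma}
\begin{proof}
In the basis of left singular vectors, $B^Ko$ lies in the centered box with half-sides $\sigma_{S,i}$. Repeatedly bisect a longest side, breaking ties by index, and record which half contains $B^Ko$. After $\ell$ steps, let $b$ be the center of the box and $h$ its largest half-side. Then $|B^Ko-b|\le\sqrt n\,h$.

If $\ell=0$, then $h=\sigma_{S,1}$. Otherwise, let $d\ge1$ be the number of sides that have been cut. Each was a longest side at its last cut, so its half-length is now at least $h/2$. Multiplying these $d$ half-lengths gives $(h/2)^d\le2^{-\ell}\sigma_{S,1}\cdots\sigma_{S,d}$.
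\end{proof}

A frame has $N=JKp$ slots, numbered from zero and divided into $J$ consecutive blocks of $Kp$ slots. A pattern $\omega\in\{0,1\}^N$, revealed slot by slot, marks the \emph{usable} slots. The sensor knows a vector $u\in\X$ with $|u|\le1$, and a transmission in slot $t$ delivers $CA^tu$. Algorithm~\ref{al:frame} produces the decisions $\varepsilon\in\{0,1\}^N$. It maintains the set $S_j$ of exhausted phases, an approximation $c_j$ of $B^{jK}u$, and an error bound $\kappa_j$.

\begin{algorithm}[ht]
\caption{Decisions in one frame, given $u$ and $\omega$}\label{al:frame}
\begin{algorithmic}[1]
\STATE $S_0\leftarrow\emptyset$, $c_0\leftarrow0$, $\kappa_0\leftarrow1$;
\FOR{$j=0,\ldots,J-1$}
\STATE $o_j\leftarrow\Pj_{U_{S_j}}(B^{jK}u-c_j)$;
\IF{$U_{S_j}=\{0\}$}
\STATE Stay silent in block $j$; set $b_j\leftarrow0$, $\kappa_{j+1}\leftarrow0$, $S_{j+1}\leftarrow S_j$;
\ELSE
\STATE In each usable slot $t$ of block $j$ with phase outside $S_j$, set $\varepsilon_t=1$;
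\STATE In each usable slot $t$ of block $j$ with phase in $S_j$, set $\varepsilon_t$ to the next bit of the string that Lemma~\ref{l:bits} assigns to $o_j/\kappa_j\in U_{S_j}$;
\STATE Let $\ell_j$ be the number of these bits and $b_j$ the point they determine; set $\kappa_{j+1}\leftarrow\kappa_j\theta_{S_j}(\ell_j)$;
\STATE $S_{j+1}\leftarrow S_j\cup\{s:$ the usable slots of phase $s$ in block $j$ contain an $n$-term arithmetic progression$\}$;
\ENDIF
\STATE $c_{j+1}\leftarrow B^K(B^{jK}u-o_j)+\kappa_jb_j$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:frame}
Algorithm~\ref{al:frame}, with $\varepsilon_t=0$ in unusable slots, is well defined and has the following properties.
\begin{enumerate}
\item The number $\kappa(\omega)\triangleq\kappa_J$ depends only on $\omega$, and $|A^Nu-c_J|\le\kappa(\omega)$.
\item There are affine maps $\Lambda_{\omega,\varepsilon}:\R^{mN}\to\X$, depending only on $\omega$ and $\varepsilon$, such that $c_J=\Lambda_{\omega,\varepsilon}(\{\varepsilon_tCA^tu\}_0^{N-1})$.
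\item If $\lambda>\lambda^*$, there are $K\ge n$ and $H\ge1$ such that $\E[\kappa(\omega)^2]\le H^p2^{-J}$ for every $J$, when $\omega$ is i.i.d. Bernoulli$(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{a:frame}.
\end{proof}

\subsection{Scheduler Design}
To handle noise, we wrap Algorithm~\ref{al:frame} in a zooming scheme in the manner of~\cite{brockett,nair}. Choose $L$ with $\rho(A-LC)<1$. The sensor runs the observer
\begin{equation}\label{e:obs}
\tilde x_{k+1}=A\tilde x_k+L(y_k-C\tilde x_k),\qquad\tilde x_0=0,
\end{equation}
on all its measurements, including those taken in busy slots. Let $\xi_k$ be the component of $\tilde x_k$ in $\X$, taken along the stable spectral subspace of $A$.

At the start of frame $i$, which is time $iN$, both ends hold an approximation $z_i\in\X$ of $\xi_{iN}$ and a scale $r_i\ge1$. Initially $z_0=0$ and $r_0=1$. Put
\[
e_i\triangleq\xi_{iN}-z_i,\qquad a\triangleq\|A^N|_\X\|.
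\]
The first idle slot of each frame is reserved for a flag. Let $\eta\in\{0,1\}^N$ be the channel pattern of the frame, and let $\eta'$ be $\eta$ with its first one replaced by zero. Algorithm~\ref{al:outer} gives the scheduler.

\begin{algorithm}[ht]
\caption{Frame $i$ of the scheduler}\label{al:outer}
\begin{algorithmic}[1]
\STATE In the first idle slot of the frame, if there is one, transmit if and only if $|e_i|\le2r_i$;
\IF{this transmission takes place}
\STATE Make the other decisions $\varepsilon$ by Algorithm~\ref{al:frame}, with $u=e_i/(2r_i)$ and $\omega=\eta'$;
\STATE $z_{i+1}\leftarrow A^Nz_i+2r_i\,\Lambda_{\eta',\varepsilon}\big(\{\varepsilon_t(y_{iN+t}-CA^tz_i)/(2r_i)\}_0^{N-1}\big)$ and $\bar r_i\leftarrow2\kappa(\eta')r_i$;
\ELSE
\STATE Stay silent; set $z_{i+1}\leftarrow A^Nz_i$ and $\bar r_i\leftarrow2ar_i$;
\ENDIF
\STATE $r_{i+1}\leftarrow\max\{1,2\bar r_i\}$.
\end{algorithmic}
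\end{algorithm}

This rule is causal, because $e_i$ is known to the sensor at time $iN$ and $\eta'_t$ is known in slot $t$ of the frame. Every packet contains the current raw measurement and nothing else. The pair $(z_i,r_i)$ is a function of $\mathcal I_{iN-1}$.

\begin{remark}
The scheduler asks more of the sensor than those of~\cite{huang} do, and the posterior need not be Gaussian. Its role is to show that Theorem~\ref{t:lower} cannot be improved. The resulting bound on $D_k$ depends on $\gamma_0$ and is not optimized.
\end{remark}

\section{Examples}\label{s:ex}
\subsection{A Worst-case Plant}
Consider a base station that polls $n$ independent scalar processes in turn, one per slot, each with growth factor $\rho$. In rotating coordinates this is the \emph{polling plant}
\begin{equation}\label{e:poll}
A=\rho\begin{bmatrix}0&I_{n-1}\\1&0\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&\cdots&0\end{bmatrix},\qquad Q=I,\qquad R=1.
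\end{equation}

\begin{theorem}\label{t:worst}
Every plant of order $n$ and spectral radius $\rho$ that meets the assumptions of Section~\ref{s:model} satisfies
\begin{equation}\label{e:worst}
\Gamma(\lambda)\le\rho^2\max_{1\le d\le n}q^{d/n}\big(q+\lambda4^{-1/d}\big)^{1-d/n}
\end{equation}
and
\begin{equation}\label{e:sqrt}
\lambda^*\le\Big(2+\sqrt{n/\ln4}\Big)\ln\rho .
\end{equation}
The polling plant attains equality in~\eqref{e:worst}, so it maximizes $\lambda^*$ among these plants. It has $\lambda_c=1-\rho^{-2n}$. If $n\to\infty$ and $\sqrt n\ln\rho\to0$, it has $\lambda^*=(1+o(1))\sqrt{n/\ln4}\,\ln\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:worst}.
\end{proof}

For a large polling plant with $n\ln\rho$ small, full transmission thus needs $\lambda$ of about $2n\ln\rho$. The best scheduler needs only about $0.85\sqrt n\ln\rho$.

\subsection{Comparison of the Thresholds}
Take $n=2$ and $\rho=2$ in~\eqref{e:poll}. The pair $(A,C)$ is similar to $({\rm diag}(2,-2),[1\ 1])$, the degenerate example in~\cite{mo}. Theorem~\ref{t:worst} gives $\Gamma(\lambda)=4\sqrt{q(q+\lambda/4)}$, so
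\[
\lambda_s=\frac34,\qquad\lambda^*=\frac56,\qquad\lambda_c=\frac{15}{16}.
\]
For $5/6<\lambda\le15/16$, both schedulers of~\cite{huang} are unstable for all weights, while Algorithm~\ref{al:outer} is stable for suitable $K$ and $J$. For $3/4<\lambda\le5/6$, the condition $\lambda>1-\rho^{-2}$ assumed in~\cite{huang} holds, yet no scheduler is stable.

For $n=100$ and $\rho=1.02$, we get $\lambda_c>0.98$, while~\eqref{e:sqrt} gives $\lambda^*<0.21$. In general the gap can fill almost the whole interval.

\begin{corollary}\label{c:gap}
For every $\delta>0$ there is a single-output plant with $\lambda^*<\delta$ and $\lambda_c>1-\delta$.
\end{corollary}
\begin{proof}
Take $\ln\rho=n^{-3/4}$ in~\eqref{e:poll}. Then $\lambda^*=O(n^{-1/4})$ and $\lambda_c=1-\exp(-2n^{1/4})$.
\end{proof}

\subsection{Perturbed Plants}
A generic plant has $p=1$, so its three thresholds coincide. Near a plant with an eigenvalue cycle, the benefit of silence can persist as a gain in accuracy.

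\begin{theorem}\label{t:robust}
Suppose that all eigenvalues of $A$ have modulus greater than one, and that $\lambda^*<\lambda\le\lambda_c$. Fix $Q$, $R$, $\Pi_0$ and $\gamma_0>0$. There is $D<\infty$ with the following property. For every $D'<\infty$ there is a neighborhood of $(A,C)$ in which every pair $(A',C')$ satisfies both of these statements:
\begin{enumerate}
\item some scheduler has $\gamma\le\gamma_0$ and $\sup_kD_k\le D$;
\item every forgetful scheduler, including full transmission, has $\liminf_kD_k\ge D'$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:robust}.
\end{proof}

\section{Conclusion}\label{s:end}
For unstable plants in the CRSN model of~\cite{huang}, we found the exact access probability above which raw measurements can be scheduled with bounded mean error covariance. On some plants with eigenvalue cycles it lies far below the probability that full transmission needs, because silence can carry information about the slots taken by the PU. Two questions remain open here: the least communication rate for a prescribed bound $M$, and the threshold when the channel state is sensed with errors.

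\appendix
\subsection{Proof of Lemma~\ref{l:finite}}\label{a:finite}
Write $F(S,d)$ for the term maximized in~\eqref{e:finite}. Given $V\in\mathcal V$, let $S$ be the set of phases that do not see $V$. Then $V\subseteq U_S$ and $|S|=p(1-f)$. Also $|\det(B|_V)|\le\beta_{S,1}\cdots\beta_{S,d}$. Hence $\Gamma_V^p\le F(S,d)$.

For the reverse inequality, fix $S$ with $U_S\ne\{0\}$. Call $d$ a \emph{break} if $d=\dim U_S$ or $\beta_{S,d}>\beta_{S,d+1}$. At a break, the spectral subspace $V$ of $B|_{U_S}$ for the $d$ eigenvalues of largest modulus is real and belongs to $\mathcal V$. No phase of $S$ sees it, so $pf\le p-|S|$. Since $q\le q+\lambda4^{-1/d}$, we get $F(S,d)\le\Gamma_V^p$.

It remains to show that $F(S,\cdot)$ attains its maximum at a break. Up to the first break, $(\beta_{S,1}\cdots\beta_{S,d})^{2/d}$ is constant, so $F(S,d)$ is nondecreasing in $d$. Between two consecutive breaks, endpoints included, $\frac2d\sum_{i\le d}\ln\beta_{S,i}$ is an affine function of $1/d$. The function $x\mapsto\ln(q+\lambda4^{-x})$ is convex. Thus $\ln F(S,d)$ is convex in $1/d$ on this range, and it is largest at one of the two breaks.

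\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}
\emph{Step 1: a quantization bound.} Let $X$ be Gaussian in $\R^d$ with covariance $\Sigma>0$, and let $\hat X$ take at most $2^\ell$ values. Write $\mathsf h$ for differential entropy. The maximum-entropy property of the Gaussian law gives
\[
\frac d2\ln\Big(\frac{2\pi e}{d}\E|X-\hat X|^2\Big)\ge\mathsf h(X-\hat X)\ge\mathsf h(X\mid\hat X)\ge\mathsf h(X)-\ell\ln2 .
\]
Therefore
\begin{equation}\label{e:rd}
\E|X-\hat X|^2\ge d\,(\det\Sigma)^{1/d}\,4^{-\ell/d}.
\end{equation}

\emph{Step 2: fresh uncertainty.} Let $\Sigma_t$ be the covariance of $x_t$ given $\{y_k\}_0^{t-1}$. We claim that there is $\sigma>0$ with $\Sigma_t\ge\sigma^2\Pj_\X$ for all $t\ge n$.

Write $x_t=A^nx_{t-n}+W\bar w$, where $W=[A^{n-1}\sqrt Q\ \cdots\ \sqrt Q]$ and the standard Gaussian vector $\bar w$ generates $w_{t-n},\ldots,w_{t-1}$. Conditioning on $x_{t-n}$ as well can only decrease $\Sigma_t$. Given $x_{t-n}$, the measurements $y_{t-n},\ldots,y_{t-1}$ observe a fixed linear function of $\bar w$ in independent noise of positive definite covariance. The earlier measurements carry no information about $\bar w$. So the conditional covariance of $\bar w$ is a positive definite matrix that does not depend on $t$, and $\Sigma_t$ dominates a fixed positive multiple of $WW^\top$. By stabilizability, the range of $W$ contains $\X$. This proves the claim.

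\emph{Step 3: blocking events.} Fix $V\in\mathcal V$ and $T\ge n$. For $n\le j\le T$, let $\mathcal E_j$ be the event that
\begin{itemize}
\item some slot in $[(j-1)p,jp)$ that sees $V$ is idle, and
\item every slot in $[jp,Tp)$ that sees $V$ is busy.
\end{itemize}
These events are disjoint.

Fix $j$ and put $t=jp$. By Step 2, after enlarging the probability space we may write
\[
x_t=\E\big[x_t\mid\{y_k\}_0^{t-1}\big]+u+u',
\]
where $u\sim\mathcal N(0,\sigma^2\Pj_V)$ and $u'\sim\mathcal N(0,\Sigma_t-\sigma^2\Pj_V)$. Here $u$ is independent of the $\sigma$-field $\mathcal G$ generated by $u'$, $\{y_k\}_0^{t-1}$, the noises $w_k,v_k$ with $k\ge t$, the whole channel sequence, and $\zeta$.

For $k\ge t$, the vectors $x_k-A^{k-t}u$ and $y_k-CA^{k-t}u$ are $\mathcal G$-measurable. Since $t$ is a multiple of $p$, we have $CA^{k-t}u=0$ whenever slot $k$ does not see $V$. Hence, on $\mathcal E_j\in\mathcal G$, every $\eta_ky_k$ with $k<Tp$ is determined by $\mathcal G$. So are the decisions made before time $t$.

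Let $\ell$ be the number of idle slots in $[jp,Tp)$. On $\mathcal E_j$ and given $\mathcal G$, the estimate $\hat x_{Tp}^-$ is a function of the $\ell$ decisions in these slots. It therefore takes at most $2^\ell$ values. Given $\mathcal G$, the state $x_{Tp}$ is Gaussian on a translate of $V$, and its covariance there has determinant $\sigma^{2d}\mu^{2pd(T-j)}$. We project the estimate onto this translate and apply~\eqref{e:rd}:
\begin{align*}
\E\big[|x_{Tp}-\hat x_{Tp}^-|^2;\mathcal E_j\big]
&\ge d\sigma^2\mu^{2p(T-j)}\,\E\big[4^{-\ell/d};\mathcal E_j\big]\\
&=d\sigma^2(1-q^{pf})\,\Gamma_V(\lambda)^{p(T-j)}.
\end{align*}
Since $pf\ge1$, we have $1-q^{pf}\ge\lambda$. Summing over $j$ proves~\eqref{e:lower} with $c=\lambda\sigma^2$.

For a forgetful scheduler, all decisions before time $Tp$ are determined by $\mathcal G$ on $\mathcal E_j$. We may then apply~\eqref{e:rd} with $\ell=0$. As $\Pr(\mathcal E_j)\ge\lambda q^{pf(T-j)}$, this gives~\eqref{e:lower} with $\mu^2q^f$ in place of $\Gamma_V$.

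If $\lambda\le\lambda^*$, some $V$ has $\Gamma_V\ge1$. If $\lambda\le\lambda_c$, some $V$ has $\mu^2q^f\ge1$. In each case the corresponding sum diverges as $T\to\infty$.

\subsection{Proof of Lemma~\ref{l:frame}}\label{a:frame}
\emph{Part 1.} The sets $S_j$ and the counts $\ell_j$ depend only on $\omega$, and hence so does $\kappa_j$. The subspaces $U_{S_j}$ decrease with $j$ and $\theta_S$ is positive. Thus $\kappa_j>0$ whenever $U_{S_j}\ne\{0\}$.

We show by induction that $|B^{jK}u-c_j|\le\kappa_j$. This holds for $j=0$. If it holds for $j$, then $|o_j|\le\kappa_j$, so Lemma~\ref{l:bits} applies when $U_{S_j}\ne\{0\}$. Moreover,
\[
B^{(j+1)K}u-c_{j+1}=B^Ko_j-\kappa_jb_j .
\]
This vector is zero if $U_{S_j}=\{0\}$. Otherwise its norm is at most $\kappa_j\theta_{S_j}(\ell_j)=\kappa_{j+1}$. Taking $j=J$ proves Part 1.

\emph{Part 2.} Fix $\omega$ and $j$, and put $U=U_{S_j}$. Then
\[
B^{jK}u-o_j=\Pj_Uc_j+(I-\Pj_U)B^{jK}u .
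\]
Each phase of $S_j$ was added because of an $n$-term progression of usable slots in an earlier block. That phase was not yet exhausted during the block, so the sensor transmitted in all these slots.

By Lemma~\ref{l:ap}, the linear map from $u$ to the outputs in these slots has its kernel inside $U$. The linear map $u\mapsto(I-\Pj_U)B^{jK}u$ vanishes on $U$. It is therefore a linear function of these outputs, with values in $\X$ and coefficients that depend only on $\omega$. The point $b_j$ depends only on $(\omega,\varepsilon)$. By induction, each $c_j$ is an affine function of the delivered outputs with coefficients determined by $(\omega,\varepsilon)$.

\emph{Part 3.} We use Szemer\'edi's theorem~\cite{szemeredi}: for fixed $n$, the largest size $\tau_K$ of a subset of $\{1,\ldots,K\}$ with no $n$-term arithmetic progression satisfies $\tau_K/K\to0$ as $K\to\infty$. Let $\pi_K$ be the probability that the usable slots of a given phase in a given block contain no such progression. Then
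\[
\pi_K\le\sum_{i\le\tau_K}\binom Kiq^{K-i}\le q^Ke^{o(K)}.
\]

Condition on the blocks before block $j$, and suppose that $S_j=S$ with $U_S\ne\{0\}$. The event $S_{j+1}=S$ depends only on the phases outside $S$ and has probability $\pi_K^{p-|S|}$. The count $\ell_j$ depends only on the phases in $S$ and is binomial with parameters $K|S|$ and $\lambda$. Hence
\begin{equation}\label{e:block}
\E\big[\theta_S(\ell_j)^2;S_{j+1}=S\big]\le4n\,\pi_K^{p-|S|}\sum_{d=1}^{\dim U_S}
(\sigma_{S,1}\cdots\sigma_{S,d})^{2/d}\big(q+\lambda4^{-1/d}\big)^{K|S|}.
\end{equation}
Gelfand's formula for the $d$-th exterior power of $B|_{U_S}$ gives
\[
(\sigma_{S,1}\cdots\sigma_{S,d})^{1/K}\to\beta_{S,1}\cdots\beta_{S,d}\qquad(K\to\infty).
\]
By Lemma~\ref{l:finite}, the right side of~\eqref{e:block} is at most $\Gamma(\lambda)^{pK}e^{o(K)}$. Since $\Gamma(\lambda)<1$, we can fix $K\ge n$ so that it is at most $1/4$ for all such $S$.

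Next choose $H\ge1$ with $\theta_S(\ell)^2\le H/4$ for all $S$ and $\ell$. This is possible because $\theta_S$ decreases in $\ell$. Put $M_j=\kappa_j^2H^{-|S_j|}$, and consider the conditional expectation of $M_{j+1}$ given the earlier blocks. If $U_{S_j}=\{0\}$, it is zero. Otherwise, the event $S_{j+1}=S_j$ contributes at most $M_j/4$ by~\eqref{e:block}. On the complementary event $|S_{j+1}|\ge|S_j|+1$, so $M_{j+1}\le M_j/4$ by the choice of $H$.

Thus $\E[M_{j+1}]\le\E[M_j]/2$. Since $M_0=1$ and $\kappa_J^2\le H^pM_J$, Part 3 follows.

\subsection{Proof of Theorem~\ref{t:upper}}\label{a:upper}
Take $K$ and $H$ from Lemma~\ref{l:frame}. They do not depend on $J$.

\emph{Step 1: the communication rate.} Call a block \emph{clear} if all its slots are idle. The flag slot lies no later than the first clear block of its frame. So every slot of the second clear block is usable. Since $K\ge n$, we have $U_{S_j}=\{0\}$ after that block, and the sensor is silent for the rest of the frame.

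Blocks are clear independently with probability $\lambda^{Kp}$. A frame therefore contains at most $2Kp\lambda^{-Kp}$ transmissions on average, and
\[
\gamma\le2\lambda^{-Kp}/J .
\]

\emph{Step 2: the frame length.} For each pattern $\omega$, at most $N$ nonzero patterns $\eta$ satisfy $\eta'=\omega$. Each has $\lambda/q$ times the probability of $\omega$. By Lemma~\ref{l:frame},
\[
\E[\kappa(\eta')^2;\eta\ne0]\le(N\lambda/q)H^p2^{-J},
\]
which tends to zero as $J\to\infty$ because $N=JKp$. Also $a^2q^N\to0$, because $\rho^2q\le\Gamma(\lambda)<1$. Fix $J$ so large that $\gamma\le\gamma_0$ and
\begin{equation}\label{e:J}
16\big(\E[\kappa(\eta')^2;\eta\ne0]+a^2q^N\big)<\tfrac12 .
\end{equation}
Then fix $\alpha\ge2$ so large that
\begin{equation}\label{e:alpha}
16a^22^{-\alpha}<\tfrac12 .
\end{equation}

\emph{Step 3: the error over one frame.} The vector $x_k-\xi_k$ is the sum of the stable component of $x_k$ and the $\X$-component of $x_k-\tilde x_k$. It is therefore zero-mean Gaussian, with covariance bounded uniformly in $k$. The same then holds for $\xi_{k+N}-A^N\xi_k$, and for $y_{k+t}-CA^t\xi_k$ with $0\le t<N$.

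Let $\bar\Lambda$ bound the norms of the linear parts of the finitely many maps $\Lambda_{\omega,\varepsilon}$. Put
\[
\nu_i\triangleq|\xi_{(i+1)N}-A^N\xi_{iN}|+\bar\Lambda\sum_{t=0}^{N-1}|y_{iN+t}-CA^t\xi_{iN}|.
\]
Then $\sup_i\E[\nu_i^\alpha]<\infty$.

In a frame whose flag is transmitted,
\[
\frac{y_{iN+t}-CA^tz_i}{2r_i}=CA^tu+\frac{y_{iN+t}-CA^t\xi_{iN}}{2r_i}.
\]
Parts 1 and 2 of Lemma~\ref{l:frame} then give
\[
|e_{i+1}|\le2r_i|A^Nu-c_J|+\nu_i\le\bar r_i+\nu_i .
\]
In any other frame, $|e_{i+1}|\le a|e_i|+\nu_i$. With $h_i\triangleq\max\{1,|e_i|/(2r_i)\}$, both cases yield
\begin{equation}\label{e:step}
|e_{i+1}|\le h_i\bar r_i+\nu_i\le2\max\{h_i\bar r_i,\nu_i\}.
\end{equation}

\emph{Step 4: a potential.} We use a variant of the functional of Nair and Evans~\cite{nair}:
\[
\Phi_i\triangleq\max\{r_i^2,\ |e_i|^\alpha r_i^{2-\alpha}\}\ \ge\ |e_i|^2 .
\]
From~\eqref{e:step}, $r_{i+1}=\max\{1,2\bar r_i\}$ and $\alpha\ge2$, we obtain
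\[
\Phi_{i+1}\le1+4\bar r_i^2h_i^\alpha+(2\nu_i)^\alpha .
\]
We bound the middle term in two cases.

If $|e_i|>2r_i$, then $\bar r_i=2ar_i$. By~\eqref{e:alpha},
\[
4\bar r_i^2h_i^\alpha=16a^22^{-\alpha}\Phi_i\le\Phi_i/2 .
\]
If $|e_i|\le2r_i$, then $h_i=1$, and the flag is transmitted unless $\eta=0$. The pattern $\eta$ of frame $i$ is independent of $(e_i,r_i)$. By~\eqref{e:J},
\[
\E[4\bar r_i^2\mid e_i,r_i]=16r_i^2\big(\E[\kappa(\eta')^2;\eta\ne0]+a^2q^N\big)\le\Phi_i/2 .
\]
Hence $\E[\Phi_{i+1}]\le\frac12\E[\Phi_i]+1+\E[(2\nu_i)^\alpha]$. Since $\Phi_0=1$, we conclude that $\sup_i\E|e_i|^2<\infty$.

Finally, for $0\le t<N$ the vector $A^tz_i$ is a function of $\mathcal I_{iN+t-1}$, and
\[
x_{iN+t}-A^tz_i=(x_{iN+t}-A^tx_{iN})+A^t(x_{iN}-\xi_{iN})+A^te_i .
\]
All three terms have uniformly bounded second moments. The conditional mean has no larger mean squared error than $A^tz_i$, so $\sup_kD_k<\infty$.

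\subsection{Proof of Theorem~\ref{t:worst}}\label{a:worst}
We first show that $f\ge d/n$ for every $V\in\mathcal V$. Regard the rows $C_1,\ldots,C_m$ of $C$ as linear functionals on $\X$. Let $\mathcal F_i$ be the span of the functionals $C_jA^t$ with $j\le i$ and $t\ge0$, and put $n_i=\dim\mathcal F_i$. Then $\mathcal F_0=\{0\}$, and by detectability $\mathcal F_m$ is the whole dual of $\X$.

Right multiplication by $A$ acts invertibly on $\mathcal F_i/\mathcal F_{i-1}$, with cyclic vector $C_i$. So any $n_i-n_{i-1}$ consecutive terms of the sequence $C_iA^t$ form a basis of this quotient. It follows that
\[
\{C_iA^t:\ 1\le i\le m,\ n_{i-1}\le t<n_i\}
\]
is a basis of the dual of $\X$. Its members have distinct exponents $t<n$.

For every $k$, at least $d$ members of this basis do not vanish on the $d$-dimensional space $A^kV$. Thus at least $d$ of any $n$ consecutive slots see $V$, and $f\ge d/n$. Since $\Gamma_V$ increases with $\mu$ and decreases with $f$, inequality~\eqref{e:worst} follows.

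To prove~\eqref{e:sqrt}, put $\chi=2\sqrt{(\ln4)/n}$. For $1\le d\le n$,
\[
\frac dn+\Big(1-\frac dn\Big)\big(1-4^{-1/d}\big)
=1-\Big(1-\frac dn\Big)4^{-1/d}
\ge1-e^{-d/n-(\ln4)/d}\ge1-e^{-\chi}\ge\frac{\chi}{1+\chi}.
\]
Take logarithms in~\eqref{e:worst} at $\lambda=\lambda^*$ and use $\ln(1-x)\le-x$. This gives $0\le2\ln\rho-\lambda^*\chi/(1+\chi)$, which is~\eqref{e:sqrt}.

The polling plant has $p=n$ and $B=\rho^nI$, and each phase reads a different coordinate. A coordinate subspace of dimension $d$ has $\mu=\rho$ and $f=d/n$. This gives equality in~\eqref{e:worst}. The smallest value of $f$ is $1/n$, so $\lambda_c=1-\rho^{-2n}$.

For this plant, each term on the right of~\eqref{e:worst} is at most one at $\lambda=\lambda^*$. Using $-\ln(1-x)\le x/(1-x)$ and $1-4^{-1/d}\le(\ln4)/d$, we get
\[
2\ln\rho\le\frac{\lambda^*}{1-\lambda^*}\Big(\frac dn+\frac{\ln4}{d}\Big),\qquad1\le d\le n.
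\]
For $d=\lceil\sqrt{n\ln4}\,\rceil$, the last factor is $(1+o(1))\chi$. If $\sqrt n\ln\rho\to0$, then $\lambda^*\to0$ by~\eqref{e:sqrt}. Hence $\lambda^*\ge(1-o(1))\sqrt{n/\ln4}\,\ln\rho$, which matches~\eqref{e:sqrt}.

\subsection{Proof of Theorem~\ref{t:robust}}\label{a:robust}
\emph{Statement 1.} Here $\X=\R^n$ and $\xi_k=\tilde x_k$. Keep Algorithm~\ref{al:frame}, the maps $\Lambda_{\omega,\varepsilon}$ and the parameters $L,K,J,\alpha$ as designed for $(A,C)$. Use $(A',C')$ in the observer~\eqref{e:obs} and in the updates of $z_i$. Replace $\kappa$ by $\kappa+\delta$ and $a$ by $a+\delta$, where $\delta>0$ is so small that the strict inequalities~\eqref{e:J} and~\eqref{e:alpha} still hold.

There are finitely many maps $\Lambda_{\omega,\varepsilon}$. So, throughout some neighborhood of $(A,C)$, we have $\|A'^N\|\le a+\delta$ and
\[
\big|A'^Nu-\Lambda_{\omega,\varepsilon}\big(\{\varepsilon_tC'A'^tu\}_0^{N-1}\big)\big|\le\kappa(\omega)+\delta
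\]
for all $\omega$ and all $|u|\le1$, where $\varepsilon$ is the output of Algorithm~\ref{al:frame}. After shrinking the neighborhood, the matrices $A'-LC'$ contract one fixed norm by a common factor less than one. Steps 1, 3 and 4 of Appendix~\ref{a:upper} then apply with constants that are uniform over the neighborhood. This gives the bound $D$.

\emph{Statement 2.} Let $G_j(A',C')$ be the value of $D_j$ under full transmission when $\Pi_0=0$. It is a weighted sum, over $2^j$ channel patterns, of traces of Kalman covariances. Since $R>0$, it is continuous in $(A',C')$.

Under a forgetful scheduler, $\mathcal I_{k-1}$ is a function of $\zeta$ and $\{\eta_t,\eta_ty_t\}_0^{k-1}$. Revealing these data and the state $x_{k-j}$ to the estimator can only reduce its mean squared error. Hence $D_k\ge G_j(A',C')$ for all $k\ge j$.

Since $\lambda\le\lambda_c$, Theorem~\ref{t:lower} with $\Pi_0=0$ gives an index $j$ with $G_j(A,C)>D'$. By continuity, this inequality holds on a neighborhood of $(A,C)$. Intersecting the two neighborhoods completes the proof.

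\end{document}
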